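# A Short Proof of the Error Bound for Natural Covariate-adjusted Gaussian Graphical Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian graphical regression lets the mean and the precision matrix of $p$ responses vary with $q$ covariates. Liu and Yu (2024) proposed a convex nodewise estimator for this model and bounded its $\ell_2$ error. Their theorem assumes bounded covariates, sub-Gaussian responses, a well-conditioned population Gram matrix, a sparsity of order at most $\sqrt n/\log(pq)$, and penalties tuned to the true sparsities and noise level. In this paper, we give a short, elementary proof of that theorem, with the same tuning parameters, rate and exponential probability bound. The noise is handled by one union bound and a thresholding argument. The design is handled by a leave-one-out martingale. The proof never examines the support of the estimator, so the original restriction on the sparsity of the fitted models is needed only for the true coefficients.

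## 1 Introduction

A Gaussian graphical model encodes the conditional independence relations of a random vector $\boldsymbol X\in\mathbb R^p$ in the zeros of its precision matrix (Lauritzen, 1996). When the graph is sparse, it can be estimated by regressing each coordinate on the others (Meinshausen and Bühlmann, 2006). In genetic studies the distribution of $\boldsymbol X$ often varies with covariates $\boldsymbol U\in\mathbb R^q$, which leads to the model

$$\boldsymbol X\mid \boldsymbol U=\mathbf u\sim N\big(\boldsymbol\mu(\mathbf u),\boldsymbol\Omega^{-1}(\mathbf u)\big).\tag{1}$$

Yin and Li (2011), among others, let the mean depend on $\mathbf u$. Zhang and Li (2023) let the graph depend on $\mathbf u$ as well, and fit the model in two stages. Liu and Yu (2024) reparametrize (1) so that each nodewise regression is a single convex problem with a sparse-group penalty. Their main result, Theorem 1, bounds the $\ell_2$ error of its solution.

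The proof of that theorem adapts the strategy of Zhang and Li (2023). The noise is projected onto the columns selected by the estimator, and the projection is bounded simultaneously over all support sizes. The Karush–Kuhn–Tucker (KKT) conditions and an upper bound on sparse eigenvalues then control the size of the selected set. Finally, results of Kuchibhotla and Chakrabortty (2022) and Loh and Wainwright (2012) are used to pass from the sample Gram matrix to its expectation. This route requires a cap on the sparsity of the fitted models, and such a cap still appears in recent related work (Kim and Zhang, 2026).

Two other analyses of the sparse-group lasso are close to ours. Cai et al. (2022) construct an approximate dual certificate, assuming jointly sub-Gaussian rows and an incoherence condition. Neither is assumed here. Li et al. (2023) extend the method of Bellec et al. (2018) to double sparsity. They bound the score on doubly sparse supports, combine three ways of sorting its entries, and apply Gaussian concentration. Their error bounds take normalization and restricted eigenvalue conditions as hypotheses, which they verify separately for certain random designs.

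In this work, we prove the theorem of Liu and Yu (2024), under its assumptions, from three elementary lemmas. The only quoted fact beyond textbook inequalities is the size of a net of the sphere. Sections 2 and 3 recall the model and the estimator. Section 4 states the theorem, outlines the proof and credits its ingredients. Section 5 discusses its scope, and the complete proof is in Section S1.

## 2 The Natural Parametrization

Liu and Yu (2024) specify (1) by

$$\operatorname{diag}(\boldsymbol\Omega)^{-1}\boldsymbol\Omega(\mathbf u)\boldsymbol\mu(\mathbf u)=\boldsymbol\Gamma\mathbf u,\qquad -\operatorname{diag}(\boldsymbol\Omega)^{-1}\boldsymbol\Omega(\mathbf u)=\mathbf B_0+\sum_{h=1}^q\mathbf B_hu_h,\tag{2}$$

where the diagonal of $\boldsymbol\Omega(\mathbf u)$ does not depend on $\mathbf u$. Fix a node $j$, which we suppress from the notation where possible. The Gaussian conditioning formula gives

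$$X_j=\boldsymbol U^\top\boldsymbol\gamma+\boldsymbol X_{-j}^\top\boldsymbol\beta_0+\sum_{h=1}^qU_h\boldsymbol X_{-j}^\top\boldsymbol\beta_h+\varepsilon,\qquad \varepsilon\mid(\boldsymbol X_{-j},\boldsymbol U)\sim N(0,\sigma^2).\tag{3}$$

Here $\sigma^2=1/\Omega_{jj}$, the vector $\boldsymbol\gamma\in\mathbb R^q$ is row $j$ of $\boldsymbol\Gamma$, and $\boldsymbol\beta_h\in\mathbb R^{p-1}$ is row $j$ of $\mathbf B_h$ without its diagonal entry.

Put $\boldsymbol\beta=(\boldsymbol\beta_0,\dots,\boldsymbol\beta_q)$ and $\boldsymbol\theta=(\boldsymbol\gamma,\boldsymbol\beta)\in\mathbb R^d$, where $d=p(q+1)-1$. We refer to the coordinates of $\boldsymbol\beta_h$ as group $h$. The vector of regressors in (3) is

$$\mathbf z=(\boldsymbol U,\ \boldsymbol X_{-j},\ U_1\boldsymbol X_{-j},\ \dots,\ U_q\boldsymbol X_{-j})\in\mathbb R^d.$$

## 3 Estimation

Given $n$ independent observations, let $\mathbf Z$ be the matrix with rows $\mathbf z_1,\dots,\mathbf z_n$, so that (3) reads $\mathbf x_j=\mathbf Z\boldsymbol\theta+\boldsymbol\varepsilon$. The estimator $\hat{\boldsymbol\theta}=(\hat{\boldsymbol\gamma},\hat{\boldsymbol\beta})$ is any solution of

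$$\underset{\boldsymbol\theta\in\mathbb R^d}{\text{minimize}}\ \frac1{2n}\|\mathbf x_j-\mathbf Z\boldsymbol\theta\|_2^2+g(\boldsymbol\theta),\qquad g(\boldsymbol\theta)=\eta\|\boldsymbol\gamma\|_1+\lambda\|\boldsymbol\beta\|_1+\lambda_g\sum_{h=1}^q\|\boldsymbol\beta_h\|_2.\tag{4}$$

The penalty on $\boldsymbol\beta$ is the sparse-group lasso of Simon et al. (2013), with group $0$ exempt from the group term.

## 4 Theoretical Properties

Let $s_\gamma$ and $s_\beta$ count the nonzero entries of the true $\boldsymbol\gamma$ and $\boldsymbol\beta$, and let $s_g$ count the $h\in[q]$ with $\boldsymbol\beta_h\ne\mathbf 0$. The tuning parameters below divide by these numbers, so they are taken to be positive, as is implicit in the original statement. Write $s=s_\gamma+s_\beta$ and

$$T=s_\gamma\log(eq/s_\gamma)+s_\beta\log(ep)+s_g\log(eq/s_g).$$

The dimensions and sparsities may vary with $n$. The following assumptions are those of Liu and Yu (2024).

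**Assumption 1.** *The covariate vectors are i.i.d. and centered, the eigenvalues of their covariance matrix are bounded away from $0$ and $\infty$, and their entries are bounded in absolute value by a constant $M$.*

**Assumption 2.** *The eigenvalues of $\boldsymbol\Sigma=\mathbb E\,\mathbf z\mathbf z^\top$ lie in $[m_0,M_0]$, where $m_0$ and $M_0$ are positive constants.*

**Assumption 3.** *The responses have uniformly bounded sub-Gaussian norms: there is a constant $K_X$ with $\mathbb E\exp(X_k^2/K_X^2)\le2$ for all $k\in[p]$.*

**Assumption 4.** *$s\sqrt{\log(pq)}=o(\sqrt n)$ and $s\log(pq)=o(n/\log n)$.*

**Theorem 1.** *Suppose that Assumptions 1–4 hold and that $s\log(pq)=O(\sqrt n)$. There are constants $C_0,C_2>0$ with the following property. Let $C\ge C_0$ and set*

$$\tau=C\sigma\sqrt{T/n},\qquad \eta=\frac{\tau}{\sqrt{s_\gamma}},\qquad\lambda=\frac{\tau}{\sqrt{s_\beta}},\qquad\lambda_g=\frac{\tau}{\sqrt{s_g}}.\tag{5}$$

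*Then for all sufficiently large $n$, with probability at least $1-2e^{-C_2T}$, every solution of (4) satisfies*

$$\|\hat{\boldsymbol\gamma}-\boldsymbol\gamma\|_2^2+\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_2^2\le\Big(\frac{26C}{m_0}\Big)^2\,\frac{\sigma^2T}{n}.$$

This contains Theorem 1 of Liu and Yu (2024). The choice (5) is their display (16). They assume $(\hat s_\gamma^{\max}+\hat s_\beta^{\max})\log(pq)=O(\sqrt n)$, where the caps $\hat s_\gamma^{\max}>s_\gamma$ and $\hat s_\beta^{\max}>s_\beta$ bound the sparsities of the candidate fits. This implies $s\log(pq)=O(\sqrt n)$. The finitely many small $n$ are covered by replacing the factor $2$ with a larger constant $C_1$.

The proof rests on two events, each failing with probability exponentially small in $T$.

The first event says that the score $\mathbf Z^\top\boldsymbol\varepsilon/n$ has Euclidean norm at most $\tau/2$ on every support of the same size and shape as the true one. Thresholding the score at half the penalty levels then bounds the noise term in every direction (Lemma 2). This replaces the projections, the KKT conditions and the sparse eigenvalue bound.

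The second event is a restricted eigenvalue bound. We compare $\mathbf Z^\top\mathbf Z/n$ with $\boldsymbol\Sigma$ entrywise, but only in expectation, and obtain the probability from a one-sided martingale inequality (Lemma 3). This is how the exponent $T$ is reached. The Gram matrix bounds used by Liu and Yu (2024) have a stated failure probability of order $1/(pq)$, which is not $O(e^{-C_2T})$ when $T/\log(pq)\to\infty$.

Most of the ingredients have precedents. The passage from a basic inequality to a cone is that of Bickel et al. (2009), and the idea of allowing a quadratic-norm term in the noise bound comes from Bellec et al. (2018). Maximizing the score over doubly sparse supports is done by Li et al. (2023), whose stochastic bound is the closest earlier counterpart of Lemma 2. The entrywise comparison of Gram matrices is from van de Geer and Bühlmann (2009), and Oliveira (2016) uses the light lower tail of nonnegative sums to bound restricted eigenvalues. Lemma 3 applies the inequality of Maurer (2003) to a leave-one-out martingale in the style of Yurinskii (1976). Up to a constant, it also follows from the exponential Efron–Stein inequality of Boucheron et al. (2003). Our contribution is the short argument assembled from these ideas.

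## 5 Discussion

The proof uses only one property of $\hat{\boldsymbol\theta}$: its objective value does not exceed that of the true parameter. The bound therefore also holds when (4) is minimized over any class of candidate models containing the truth. Gaussianity is used only through the conditional moment generating function of $\varepsilon$.

As in the original theorem, the tuning (5) involves the unknown sparsities and noise level. We have not addressed support recovery or the optimality of the rate. A later revision of Liu and Yu (2024) sets $\eta=\lambda$ and strengthens Assumption 4. Our result concerns the statement with three tuning parameters.

# Supplemental Materials

## S1 Proofs

Each coordinate $z_k$ of $\mathbf z$ is a covariate, a response, or a product of the two. Assumptions 1 and 3 therefore give a constant $K\ge1$ with $\mathbb E\exp(z_k^2/K^2)\le2$ for all $k\in[d]$. We may assume $M_0\ge1$. Define

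$$\mathcal V=\{\mathbf v\in\mathbb R^d:\|\mathbf v\|_2=1,\ \|\mathbf v\|_1\le13\sqrt s\},\qquad b=169K^2s,\qquad L=2b\log(4b).$$

Since $s_g\le s_\beta$ and $s\le d\le2pq$, both $T$ and $L$ are $O(s\log(pq))$. The hypothesis $s\log(pq)=O(\sqrt n)$ thus gives a constant $A\ge1$ such that

$$TL\le An.\tag{S1}$$

The first lemma supplies the moment bounds for both the noise and the design.

**Lemma 1.** *Let $\mathbf v\in\mathcal V$ and $Y=(\mathbf z^\top\mathbf v)^2$. Then $\mathbb EY^2\le3M_0L$, and $\mathbb Ee^{aY}\le e^{3M_0a}$ for $0\le a\le1/L$.*

*Proof.* The variable $\mathbf z^\top\mathbf v/\|\mathbf v\|_1$ is a convex combination of the $\pm z_k$, so $\mathbb Ee^{Y/b}\le2$ by convexity. As $Y\le2be^{Y/(2b)}$, we get $\mathbb E[Ye^{Y/(2b)}]\le4b$. Also $\mathbb EY\le M_0$. Hölder's inequality with exponent $r=\log(4b)>1$ gives

$$\mathbb E[Ye^{Y/L}]\le(\mathbb EY)^{1-1/r}\big(\mathbb E[Ye^{Y/(2b)}]\big)^{1/r}\le M_0(4b)^{1/r}\le3M_0.$$

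The two claims follow from $Y^2\le LYe^{Y/L}$ and $e^{aY}\le1+aYe^{Y/L}$. □

Call $S\subset[d]$ *admissible* if it contains at most $s_\gamma$ of the $\boldsymbol\gamma$-coordinates and at most $s_\beta$ of the $\boldsymbol\beta$-coordinates, and meets at most $s_g$ of the groups $1,\dots,q$. We split a vector as $\mathbf v=(\boldsymbol\nu,\boldsymbol\Delta)$ in the same way as $\boldsymbol\theta=(\boldsymbol\gamma,\boldsymbol\beta)$.

**Lemma 2.** *Let the penalties be given by (5). If $\boldsymbol\xi\in\mathbb R^d$ satisfies $\|\boldsymbol\xi_S\|_2\le\tau/2$ for every admissible $S$, then*

$$\boldsymbol\xi^\top\mathbf v\le\tfrac12\tau\|\mathbf v\|_2+\tfrac12g(\mathbf v)\qquad\text{for all }\mathbf v\in\mathbb R^d.\tag{S2}$$

*Proof.* Call a $\boldsymbol\gamma$-coordinate $k$ *large* if $|\xi_k|>\eta/2$, and a $\boldsymbol\beta$-coordinate $k$ *large* if $|\xi_k|>\lambda/2$. Call a group $h\in[q]$ *heavy* if the entries of $\boldsymbol\xi$ at its large coordinates have Euclidean norm greater than $\lambda_g/2$. Recall that $\eta\sqrt{s_\gamma}=\lambda\sqrt{s_\beta}=\lambda_g\sqrt{s_g}=\tau$.

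(a) There are fewer than $s_\gamma$ large $\boldsymbol\gamma$-coordinates. Otherwise $s_\gamma$ of them would form an admissible set on which $\boldsymbol\xi$ has norm greater than $\tau/2$.

(b) For the same reason, group $0$ together with any $s_g$ or fewer other groups contains fewer than $s_\beta$ large coordinates.

(c) There are fewer than $s_g$ heavy groups. Otherwise the large coordinates in $s_g$ of them would form a set that is admissible by (b), and on which $\boldsymbol\xi$ has norm greater than $\tau/2$.

Hence the large coordinates that lie in the $\boldsymbol\gamma$ block, in group $0$ or in a heavy group form an admissible set. They contribute at most $\frac12\tau\|\mathbf v\|_2$ to $\boldsymbol\xi^\top\mathbf v$. The other large coordinates lie in groups $h\ge1$ that are not heavy, and contribute at most $\frac12\lambda_g\sum_{h=1}^q\|\boldsymbol\Delta_h\|_2$. The coordinates that are not large contribute at most $\frac12\eta\|\boldsymbol\nu\|_1+\frac12\lambda\|\boldsymbol\Delta\|_1$. □

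**Lemma 3.** *Let $G=\min_{\mathbf v\in\mathcal V}\sum_{i=1}^n(\mathbf z_i^\top\mathbf v)^2$, and suppose that $\mathbb E(\mathbf z^\top\mathbf v)^4\le B$ for all $\mathbf v\in\mathcal V$. Then for $x>0$,*

$$\mathbb P(G\le\mathbb EG-x)\le\exp\{-x^2/(2nB)\}.$$

*Proof.* Let $G_i$ be the same minimum with the $i$-th summand omitted. Fix all rows except $\mathbf z_i$ and choose $\mathbf v$ attaining $G_i$. Then $0\le G-G_i\le(\mathbf z_i^\top\mathbf v)^2$, and $\mathbf v$ does not depend on $\mathbf z_i$. So the conditional second moment of $G-G_i$ given the other rows is at most $B$.

Write $\mathbb E_i$ for expectation given $\mathbf z_1,\dots,\mathbf z_i$, and put $R_i=\mathbb E_i(G-G_i)$. Then $R_i\ge0$, and $\mathbb E_{i-1}R_i^2\le B$ by Jensen's inequality. Since $\mathbb E_iG_i=\mathbb E_{i-1}G_i$,

$$G-\mathbb EG=\sum_{i=1}^n(\mathbb E_iG-\mathbb E_{i-1}G)=\sum_{i=1}^n(R_i-\mathbb E_{i-1}R_i).$$

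For $t>0$, the inequality $e^{-y}\le1-y+y^2/2$, valid for $y\ge0$, yields

$$\mathbb E_{i-1}e^{-tR_i}\le\exp(-t\,\mathbb E_{i-1}R_i+t^2B/2).$$

Iterating gives $\mathbb Ee^{-t(G-\mathbb EG)}\le e^{nt^2B/2}$. Apply Markov's inequality with $t=x/(nB)$. □

### S1.1 Proof of Theorem 1

Take $C_0=26M_0\sqrt A$ and let $\boldsymbol\xi=\mathbf Z^\top\boldsymbol\varepsilon/n$. There are three steps.

#### Step 1

We show that (S2) holds with probability at least $1-e^{-T}$.

Fix $\mathbf v\in\mathcal V$ and put $t=\sqrt{T/(An)}$, so that $t^2\le1/L$ by (S1). Conditioning on $\mathbf Z$ and using Lemma 1,

$$\mathbb E\exp(tn\,\boldsymbol\xi^\top\mathbf v/\sigma)=\Big(\mathbb Ee^{t^2(\mathbf z^\top\mathbf v)^2/2}\Big)^n\le e^{3M_0T/2}.$$

Since $tn\tau/(4\sigma)=CT/(4\sqrt A)\ge13M_0T/2$, Markov's inequality gives

$$\mathbb P(\boldsymbol\xi^\top\mathbf v>\tau/4)\le e^{-5T}.\tag{S3}$$

Every admissible set lies in a set of size $s$ built as follows. Choose $s_\gamma$ of the $\boldsymbol\gamma$-coordinates, then $s_g$ of the groups $1,\dots,q$, then $s_\beta$ coordinates from those groups and group $0$. The last choice is possible because the true $\boldsymbol\beta$ has such a support. By $\binom mk\le(em/k)^k$ and $s_g+1\le2s_\beta$, the number of these sets is at most

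$$\binom q{s_\gamma}\binom q{s_g}\binom{(p-1)(s_g+1)}{s_\beta}\le2^{s_\beta}e^T.$$

For each such set $S$, the unit vectors supported on $S$ have a $\frac12$-net $\mathcal N_S$ of at most $5^s$ unit vectors supported on $S$ (Vershynin, 2011, Lemma 5.2). We have $\mathcal N_S\subset\mathcal V$, and approximating the direction of $\boldsymbol\xi_S$ by a net point shows that $\|\boldsymbol\xi_S\|_2\le2\max_{\mathbf v\in\mathcal N_S}\boldsymbol\xi^\top\mathbf v$.

Since $s\le T$, the nets contain at most $10^se^T\le e^{4T}$ vectors in total. By (S3) and the union bound, the hypothesis of Lemma 2 holds with probability at least $1-e^{-T}$.

#### Step 2

We show that for large $n$, with probability at least $1-\exp\{-m_0^2T/(96M_0A)\}$,

$$\frac1n\|\mathbf Z\mathbf v\|_2^2\ge\frac{m_0}2\qquad\text{for all }\mathbf v\in\mathcal V.\tag{S4}$$

Let $D$ be the largest absolute entry of $\mathbf Z^\top\mathbf Z/n-\boldsymbol\Sigma$. With $G$ as in Lemma 3, Assumption 2 and the definition of $\mathcal V$ give $G/n\ge m_0-169sD$.

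To bound $\mathbb ED$, note that $w=z_kz_\ell/K^2$ satisfies $\mathbb Ee^{|w|}\le2$ by the Cauchy–Schwarz inequality and $2|z_kz_\ell|\le z_k^2+z_\ell^2$. For $|t|\le1$ we have $e^{tw}\le1+tw+t^2(e^{|w|}-1)$, and hence $\mathbb Ee^{t(w-\mathbb Ew)}\le e^{t^2}$. By Jensen's inequality, summing over entries and signs,

$$\exp(tn\,\mathbb ED/K^2)\le2d^2e^{nt^2}\qquad(0<t\le1).$$

Take $t=\sqrt{\log(2d^2)/n}$, which is at most $1$ for large $n$. Then $\mathbb ED\le2K^2t$, so $s\,\mathbb ED\to0$ by Assumption 4. Thus $\mathbb EG\ge3nm_0/4$ for large $n$.

By Lemma 1, we may apply Lemma 3 with $B=3M_0L$ and $x=nm_0/4$. Together with (S1), this gives

$$\mathbb P(G\le nm_0/2)\le\exp\Big(-\frac{m_0^2n}{96M_0L}\Big)\le\exp\Big(-\frac{m_0^2T}{96M_0A}\Big).$$

#### Step 3

Suppose that (S2) and (S4) hold, and let $\mathbf v=\hat{\boldsymbol\theta}-\boldsymbol\theta=(\boldsymbol\nu,\boldsymbol\Delta)$. We may assume $\mathbf v\ne\mathbf0$. Comparing the objective (4) at $\hat{\boldsymbol\theta}$ and at $\boldsymbol\theta$ gives

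$$\frac1{2n}\|\mathbf Z\mathbf v\|_2^2\le\boldsymbol\xi^\top\mathbf v+g(\boldsymbol\theta)-g(\boldsymbol\theta+\mathbf v).$$

If $S_\gamma$ is the support of $\boldsymbol\gamma$, the triangle and Cauchy–Schwarz inequalities give

$$\eta\big(\|\boldsymbol\gamma\|_1-\|\boldsymbol\gamma+\boldsymbol\nu\|_1\big)\le2\eta\|\boldsymbol\nu_{S_\gamma}\|_1-\eta\|\boldsymbol\nu\|_1\le2\tau\|\mathbf v\|_2-\eta\|\boldsymbol\nu\|_1.$$

The other two terms of $g$ obey the same bound, with the support of $\boldsymbol\beta$ and the set of active groups in place of $S_\gamma$. Summing the three, $g(\boldsymbol\theta)-g(\boldsymbol\theta+\mathbf v)\le6\tau\|\mathbf v\|_2-g(\mathbf v)$. Combining this with (S2), we obtain

$$\frac1n\|\mathbf Z\mathbf v\|_2^2+g(\mathbf v)\le13\tau\|\mathbf v\|_2.\tag{S5}$$

Since $g(\mathbf v)\ge\tau\|\mathbf v\|_1/\sqrt s$, inequality (S5) shows that $\mathbf v/\|\mathbf v\|_2\in\mathcal V$. Then (S4) and (S5) give $\frac{m_0}{2}\|\mathbf v\|_2^2\le13\tau\|\mathbf v\|_2$, that is,

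$$\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|_2\le26\tau/m_0.$$

By Steps 1 and 2, this holds with probability at least $1-2e^{-C_2T}$, where $C_2=\min\{1,\ m_0^2/(96M_0A)\}$. □
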